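# Optimal Finite-Length Scaling for Linear Codes with Large Distance and Dual Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum distance of a Reed–Solomon code determines its performance on random erasures, and the scaling analysis of Pfister and Urbanke for large-alphabet polar codes rests on this fact. We show that distance parameters can also determine performance over fixed alphabets and on noisy channels. Suppose that the relative distance and relative dual distance of a linear code satisfy a single-letter inequality depending on the channel. Then maximum-likelihood decoding attains the optimal normal approximation. This holds for every symmetric channel with full rank and positive dispersion. If the inequality holds for the $q$-ary symmetric channel whose capacity equals the rate, the code corrects all but an $O(e^{-ct})$ fraction of the error patterns whose weight is $t$ below the Hamming bound.

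As a consequence, every sequence of binary linear codes of rate $0<R\le 1/3$ that meets the Gilbert–Varshamov bound, together with its duals, has gap to capacity $O(N^{-1/2})$ on all binary memoryless symmetric channels. For each rate and all sufficiently large square $q$, Garcia–Stichtenoth codes have error probability within $O(N^{-1/2})$ of the best possible on the $q$-ary symmetric channel. At rate $1/2$, one can take $q=256$. No efficient decoder is claimed for noisy channels.

## I. Introduction

On a channel with capacity $C$ and dispersion $V>0$, the best code of length $N$ with $k$ information symbols has error probability
$$
\Phi\Big(\frac{k-NC}{\sqrt{NV}}\Big)+o(1), \tag{1}
$$
where $\Phi$ is the standard normal distribution function [3]. Thus, the gap to capacity at a fixed small error probability has order $N^{-1/2}$. Random codes attain (1). The question considered here is which properties of a *given* code force it to do the same.

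For erasures over large alphabets, the MDS property is such a property. An MDS code fails exactly when more than $N-k$ symbols are erased. This gives the binomial recursion of Mori and Tanaka for Reed–Solomon kernels [2], from which Pfister and Urbanke derived polar codes with gap $O(N^{-1/2+\eta})$ [1]. They asked what survives when the alphabet is fixed and when the channel is noisy. For polar codes, both questions were answered using randomly chosen kernels [4]–[6]. Symmetry provides another route to capacity [7], and Reed–Muller codes were recently shown to have gap $N^{-1/2+o(1)}$ on the erasure channel [8].

Less has been deduced from distance. A large minimum distance makes the decoding transition sharp but does not locate it [9]. It controls the location up to an error that vanishes as the alphabet grows [10]. Capacity also follows from optimal list decodability together with growing distance [11], and related bounds appear in [12]. A nearly binomial weight distribution suffices as well [13]. The dual distance controls the weight distribution in a central range of weights [14], so a union bound may recover some of our conclusions at low rates or over very large fields. Our argument does not use the weight distribution.

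We give a condition on two integers, the minimum distance $d$ and the dual distance $d^\perp$, that forces (1). The condition is a strict inequality, so the code need not be extremal. On the $q$-ary symmetric channel, it locates the decoding transition to within a bounded number of errors. It covers binary codes of rate at most $1/3$ that meet the Gilbert–Varshamov (GV) bound along with their duals. It also covers algebraic geometry (AG) codes over large enough fixed fields, with no random choice of points, divisors, or multipliers. To our knowledge, no earlier criterion in terms of $d$ and $d^\perp$ gives (1) over a fixed alphabet.

The proof joins two classical inequalities. One is the averaging behind the Johnson bound. The other is the spectral inequality behind the proofs of the first linear programming bound in [15]. Following EXIT analysis, and guided by Renes's channel duality [16], we evaluate both on the same extrinsic messages. The new step is to impose them simultaneously on the outputs that are responsible for suboptimal performance.

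Section II states the results. Section III treats the $q$-ary symmetric channel, and Section IV treats general channels.

## II. The Two-Distance Criterion

Throughout, $q$ is a fixed prime power and $\mathcal C\subseteq\mathbb F_q^N$ is a linear code of dimension $k$. The transmitted codeword $X$ is uniform, and $P_e$ is the block error probability of maximum-likelihood decoding. We write $|z|$ for Hamming weight, $\|\cdot\|$ for the unnormalized Euclidean norm, and $h$ for binary entropy in bits. A code sequence *has distances* $(\delta,\delta^\perp)$ if $\liminf d/N\ge\delta$ and $\liminf d^\perp/N\ge\delta^\perp$.

A *symmetric channel* $W$ is specified by a random probability vector $\Lambda$ on $\mathbb F_q$. On input $x$, it draws $\Lambda$, draws $Z\sim\Lambda$, and outputs $(\Lambda,x+Z)$. Its capacity $C$ and dispersion $V$ are the mean and variance of
$$
\imath\triangleq1+\log_q\Lambda(Z).
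$$
We say that $W$ has *full rank* if its $q$ output distributions are linearly independent. Equivalently, there is a $\sigma>0$ such that $\mathbb E\|\Lambda*v\|^2\ge\sigma\|v\|^2$ for all $v:\mathbb F_q\to\mathbb R$, where $*$ denotes convolution.

Every binary memoryless symmetric (BMS) channel is equivalent to a channel of this form. If $0<C<1$, it has full rank and $V>0$. The $q$-ary symmetric channel QSC($p$), with $0<p<1-1/q$, has the deterministic noise law $\pi(0)=1-p$ and $\pi(z)=p/(q-1)$ for $z\ne0$.

**Definition 1.** Let $\mu$ be a probability vector on $\mathbb F_q$, and send a symbol with law $\mu$ through $W$. Let $a(\mu)$ be the probability that two independent draws from the resulting posterior differ, and let
$$
b(\mu)\triangleq1-\frac1q\,\mathbb E\Big(\sum_{y}\sqrt{(\Lambda*\mu)(y)}\Big)^2 .
$$
A pair of positive numbers $(\delta,\delta^\perp)$ is *admissible* for $W$ if, for some $\kappa\ge0$,
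$$
\delta+\kappa\delta^\perp>\Gamma\triangleq\max_\mu\big[a(\mu)+\kappa\, b(\mu)\big]. \tag{2}
$$

**Lemma 2.** A pair of positive numbers $(\delta,\delta^\perp)$ is admissible in each of the following cases.

(i) The channel is QSC($p$) and
$$
\delta+\delta^\perp>1-(1-\rho)\beta+\rho\beta^2,
$$
where $\rho=\frac{qp}{q-1}$, $\omega=\rho\,(q(1-\rho)^2)^{-1/3}$, and $\beta=3\omega+2\omega^2$.

(ii) The channel is the binary symmetric channel BSC($p$), $\delta^\perp<\frac12$, and
$$
\delta>\frac{2p(1-p)}{(1-2p)^2}\Big(1-\frac{4p(1-p)}{(1-2\delta^\perp)^2}\Big).
$$

(iii) The channel is a BMS channel with capacity $C>0$, and $\delta+\delta^\perp/C>\frac12$.

*Proof:* See Section III-D. ∎

The next two theorems are the main results.

**Theorem 3.** Let $W$ be a symmetric channel with full rank and $V>0$. Every sequence of linear codes whose distances are admissible for $W$ satisfies
$$
P_e=\Phi\Big(\frac{k-NC}{\sqrt{NV}}\Big)+o(1).
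$$

*Proof:* See Section IV-A. ∎

The *Hamming radius* $w$ of an $[N,k]$ code is the largest integer for which a Hamming ball of radius $w$ has at most $q^{N-k}$ points.

**Theorem 4.** Consider a sequence of linear codes with $k/N\to R\in(0,1)$ whose distances are admissible for the QSC of capacity $R$. There are constants $K,c>0$, independent of $N$, with the following property. For every integer $0\le t\le w$, a uniformly random vector of weight $w-t$ is the unique lightest vector in its coset with probability at least $1-Ke^{-ct}$.

Consequently, on QSC($p'$), the error probability exceeds that of the best code with $q^k$ words, linear or not, by $O(N^{-1/2})$. This holds uniformly for $p'$ in compact subsets of $(0,1-1/q)$.

*Proof:* See Section III-C. ∎

**Corollary 5.** Consider a sequence of binary linear codes with $k/N\to R\in(0,\frac13]$ and the GV distances $\delta=h^{-1}(1-R)$ and $\delta^\perp=h^{-1}(R)$.

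(a) The conclusions of Theorem 4 hold.

(b) There is a $K$ such that, on every BMS channel with capacity $C>k/N$,
$$
P_e\le\frac{K}{\sqrt N\,(C-k/N)}. \tag{3}
$$

(c) If $R$ is below a positive absolute constant, then $P_e$ is given by (1) on every BMS channel of capacity $R$.

*Proof:* The Appendix verifies Lemma 2(ii), which gives (a). Part (b) then follows from Lemma 11 below. As $R\to0$, one has $\frac12-\delta=O(\sqrt R)$ and $\delta^\perp/R=\Theta(1/\ln(1/R))$. Thus, (c) follows from Lemma 2(iii) and Theorem 3. ∎

For square $q$, the Garcia–Stichtenoth curves have genus $g$ and more than $N$ rational points, with $g/N\to\gamma\triangleq1/(\sqrt q-1)$. For $g\le k\le N-g$, their one-point codes satisfy $d\ge N-k+1-g$ and $d^\perp\ge k+1-g$ [17].

**Corollary 6.** For every $R\in(0,1)$, there is a $q_0$ such that, for each square $q\ge q_0$, these codes with $k/N\to R$ satisfy the conclusions of Theorem 4. The same holds for $q=256$ and $R=\frac12$.

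*Proof:* The distances are $(1-R-\gamma,R-\gamma)$, so Lemma 2(i) requires
$$
2\gamma<(1-\rho)\beta-\rho\beta^2 .
$$
As $q\to\infty$, we have $\rho\to1-R$. The right side therefore has order $q^{-1/3}$, while the left side has order $q^{-1/2}$. For $q=256$ and $R=\frac12$, one finds $p\approx0.38047$, $\rho\approx0.38196$, and $\beta\approx0.26247$. The right side exceeds $0.135$, while $2\gamma=2/15<0.134$. ∎

### A. Numerical Examples

**Example 7.** Rate-$\frac12$ Garcia–Stichtenoth codes over $\mathbb F_{256}$ have designed relative distance $13/30$. The corresponding Johnson radius is about $0.25N$. By Corollary 6, their decoding transition occurs within a bounded number of errors of the Hamming radius, which is about $0.380N$.

**Example 8.** Let $q=2$, and let the dual code meet the GV bound. The table gives the approximate distance required by Lemma 2(ii) at capacity.

| $R$ | required $\delta$ | GV value of $\delta$ |
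|---|---|---|
| $1/10$ | $0.283$ | $0.316$ |
| $1/3$ | $0.171$ | $0.174$ |
| $1/2$ | $0.115$ | $0.110$ |

At rate $1/10$, the code may fall well short of the GV bound. At rate $1/2$, the criterion narrowly fails for GV codes. Numerically, it holds up to $R\approx0.38$.

## III. The $q$-ary Symmetric Channel

### A. Intuitive Approach

The mechanism is easiest to see for erasures, where it gives a short rigorous bound. Let the symbols of a codeword arrive in uniformly random order. The *overhead* is the number of symbols beyond $k$ needed to determine the codeword.

**Proposition 9.** Suppose that $d\ge\alpha(N-k)$ and $d^\perp\ge\alpha^\perp k$, where $\alpha,\alpha^\perp\in(0,1]$ and $\alpha+\alpha^\perp>1$. Then the expected overhead is at most $\alpha^\perp/(\alpha+\alpha^\perp-1)$.

*Proof:* Let $S$ be a uniform set of $k$ columns of a generator matrix, and let $M=k-\operatorname{rank}S$. If $M\ge1$, a nonzero codeword vanishes on $S$, so at least $d$ columns lie outside the span of $S$. Also, $S$ is dependent, so at least $d^\perp$ of its columns are individually redundant.

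Swap a uniform column of $S$ with a uniform column outside $S$. Given $M\ge1$, this lowers $M$ with probability at least $\alpha\alpha^\perp$ and raises it with probability at most $(1-\alpha)(1-\alpha^\perp)$. The sets before and after the swap are exchangeable. Hence, for $j\ge1$,
$$
\mathbb P(M=j+1)\le r\,\mathbb P(M=j),\qquad r\triangleq\frac{(1-\alpha)(1-\alpha^\perp)}{\alpha\alpha^\perp}<1 .
$$
It follows that $\mathbb EM\le1/(1-r)$. Until the rank is full, each further symbol raises it with probability at least $\alpha$. The expected overhead is therefore at most $1/(\alpha(1-r))$, which is the stated bound. ∎

For the AG codes above, this applies whenever $R(1-R)>\gamma$. At any fixed erasure probability in $(0,1)$, their failure probability is then within $O(N^{-1/2})$ of the binomial tail for MDS codes used in [1].

The proof plays two effects against each other. Remaining ambiguity forces many symbols to be unpredictable, while wasted observations force many symbols to be predictable. On a noisy channel, $a$ measures the first effect and $b$ measures the second. Condition (2) says that no collection of extrinsic messages can exhibit enough of both.

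### B. Rigorous Approach

Since (2) is strict, we may decrease $\delta$ and $\delta^\perp$ slightly and assume that $d\ge\delta N$ and $d^\perp\ge\delta^\perp N$ for all large $N$.

Given the channel output, let $m$ be the largest posterior probability of a codeword, so that $P_e=\mathbb E[1-m]$. Let $\Delta_i$ be the probability that two independent draws from this posterior differ in coordinate $i$. For $f:\mathbb F_q^N\to\mathbb R$, let $A_if$ be the average of $f$ over coordinate $i$, and define
$$
\mathcal D_i(f)\triangleq\|f-A_if\|^2=\|f\|^2-\|A_if\|^2 .
$$

**Lemma 10.** For every output,
$$
\frac1N\sum_i\Delta_i\ge\delta(1-m). \tag{4}
$$
For every $f$ that is constant on the cosets of $\mathcal C$,
$$
\frac1N\sum_i\mathcal D_i(f)\ge\delta^\perp\Big(\|f\|^2-q^{-N}\Big(\sum_yf(y)\Big)^2\Big). \tag{5}
$$

*Proof:* Two posterior draws coincide with probability at most $m$, and otherwise they differ in at least $d$ places. This gives (4). The orthonormal Fourier expansion of $f$ is supported on $\mathcal C^\perp$, and $\sum_i\mathcal D_i(f)=\sum_u|u|\,|\hat f(u)|^2$. Every nonzero $u\in\mathcal C^\perp$ has $|u|\ge d^\perp$, so Parseval's identity gives (5). ∎

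Next, suppose that coordinate $i$ passes through $W$ independently of the noise in the other coordinates. Let $\mu_i$ be the posterior of $X_i$ given the other outputs, and put $\nu_i=\Lambda_i*\mu_i$. Let $P_Y$ be the law of $Y=X+Z$ given $\Lambda_1,\dots,\Lambda_N$. For any function $\chi_i\in[0,1]$ of the outputs other than the $i$-th,
$$
\mathbb E[\chi_i\Delta_i]=\mathbb E[\chi_i\,a(\mu_i)],\qquad
\mathbb E\,\mathcal D_i\big(\sqrt{P_Y\chi_i}\big)=\mathbb E[\chi_i\,b(\mu_i)]. \tag{6}
$$
The first identity follows by conditioning on the other outputs. The second follows from the factorization $P_Y(y)=P_Y(y_{\sim i})\nu_i(y_i)$.

### C. Proof of Theorem 4

Let QSC($p$) have capacity $R$, so that $w/N\to p$. Define
$$
\ell\triangleq\ln\frac{(q-1)(1-p)}{p}>0 .
$$
Fix $\lambda\in(0,\ell/2]$ small enough that
$$
e^{6\lambda}-1+2\kappa\lambda<\delta+\kappa\delta^\perp-\Gamma, \tag{7}
$$
and put $\tau=\lambda/(4\ell)$. Below, $K$ denotes constants independent of $N$ and $t$. It suffices to consider large $N$.

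*Step 1: Noise concentrated at the Hamming radius.* Define the probability law
$$
Q_0(z)\propto\exp\big(-\ell|z|-\lambda\big||z|-w\big|\big).
$$
Let $S_j=\binom Nj(q-1)^j$. The ratio $e^{-\ell}S_{j+1}/S_j$ is decreasing in $j$, and it tends to $1$ at $j=w-1$ and $j=w$. Thus, for all $j$,
$$
Q_0(|Z|=j)\le Q_0(|Z|=w)\,e^{-\lambda|j-w|/2}. \tag{8}
$$
In particular, $Q_0(|Z|=w)\ge1/K$. The same ratios show that a ball of radius $w+1$ has at most $KS_w$ points. Hence, $S_w\le q^{N-k}\le KS_w$, and we obtain
$$
q^{N-k}Q_0(z)\le Ke^{\ell||z|-w|}\quad\text{for all }z, \tag{9}
$$
$$
q^{N-k}Q_0(z)\ge K^{-1}e^{\ell(w-|z|)/2}\quad\text{for }|z|\le w. \tag{10}
$$

Let $F(y)\triangleq q^{N-k}Q_0(y+\mathcal C)$. This function is constant on cosets, and its average over $\mathbb F_q^N$ is $1$. The key claim is
$$
\Xi\triangleq\sum_zQ_0(z)F(z)^\tau\le K. \tag{11}
$$
To prove it, we transmit $X$ with additive noise drawn from $Q\triangleq Q_0F^\tau/\Xi$.

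*Step 2: The single-letter upper bound.* Changing one coordinate changes $\ln Q_0$, and hence $\ln F$, by at most $\ell+\lambda$. Since $\tau(\ell+\lambda)\le\lambda$, it changes $\ln(Q/\pi^{\otimes N})$ by at most $2\lambda$. Therefore, the law $Q^{(i)}(z)\triangleq Q(z_{\sim i})\pi(z_i)$ satisfies
$$
e^{-2\lambda}\le Q/Q^{(i)}\le e^{2\lambda}.
$$
The same bounds hold for the corresponding laws of $(X,Y)$ and of $Y$. Now,
$$
\mathbb E\Delta_i=\sum_y\ \sum_{x,x':\,x_i\ne x_i'}\frac{P_{XY}(x,y)P_{XY}(x',y)}{P_Y(y)},\qquad
\mathcal D_i(\sqrt{P_Y})=1-\|A_i\sqrt{P_Y}\|^2 .
$$
Passing from $Q^{(i)}$ to $Q$ multiplies the first quantity by at most $e^{6\lambda}$ and increases the second by at most $2\lambda$. Under $Q^{(i)}$, we can apply (6) with $\chi_i=1$. Thus, under $Q$,
$$
\mathbb E\Delta_i+\kappa\,\mathcal D_i(\sqrt{P_Y})\le\Gamma+e^{6\lambda}-1+2\kappa\lambda. \tag{12}
$$

*Step 3: The lower bound from the two distances.* Since $F$ is constant on cosets, the posterior under $Q$ equals the posterior under $Q_0$. Summing over the cosets $U$ of $\mathcal C$ gives
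$$
\mathbb E[m^{1+\tau}]=\frac{q^{(N-k)\tau}}{\Xi}\sum_U\max_{z\in U}Q_0(z)^{1+\tau}
\le\frac1\Xi\sum_zQ_0(z)\big(q^{N-k}Q_0(z)\big)^\tau\le\frac K\Xi .
$$
The last step uses (8), (9), and $\tau\ell=\lambda/4$. Since $m^2\le m^{1+\tau}$, it follows that $\mathbb Em\le\sqrt{K/\Xi}$.

Also, $P_Y=q^{-N}F^{1+\tau}/\Xi$. Since $(1+\tau)/2\le1$, Jensen's inequality gives
$$
q^{-N}\Big(\sum_y\sqrt{P_Y(y)}\Big)^2=\frac1\Xi\Big(q^{-N}\sum_yF(y)^{(1+\tau)/2}\Big)^2\le\frac1\Xi .
$$
Averaging (12) over $i$ and applying Lemma 10 yields
$$
\delta\big(1-\sqrt{K/\Xi}\big)+\kappa\delta^\perp(1-1/\Xi)\le\Gamma+e^{6\lambda}-1+2\kappa\lambda .
$$
By (7), this bounds $\Xi$ and proves (11).

*Step 4: From few competitors to none.* Let $Z$ be uniform on the vectors of weight $w$, and define
$$
L(Z)\triangleq\sum_{x\in\mathcal C\setminus\{0\}:\ |Z+x|\le w}e^{\ell(w-|Z+x|)/2}.
$$
By (10), $L\le KF$. Since $Q_0(|Z|=w)\ge1/K$, the bound (11) implies $\mathbb E[L^\tau]\le K$.

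Obtain $Z'$ by setting to zero a uniform $t$-subset $T$ of the support of $Z$. Then $Z'$ is uniform on the vectors of weight $w-t$. For any $x$, checking each coordinate of $T$ shows that
$$
|Z'+x|-|Z'|\ge|Z+x|-w+|T\cap\operatorname{supp}x|.
$$
Thus, a nonzero codeword $x$ can satisfy $|Z'+x|\le|Z'|$ only if
$$
s\triangleq w-|Z+x|\ge|T\cap\operatorname{supp}x|\ge0 .
$$
If $s\ge0$, at least half of the support of $x$ lies in the support of $Z$. It then covers a fraction at least $\delta/2$ of that support. Markov's inequality and Hoeffding's comparison with sampling with replacement give
$$
\mathbb P\big(|T\cap\operatorname{supp}x|\le s\,\big|\,Z\big)\le e^{\ell s/2}\Big(1-\frac\delta2\big(1-e^{-\ell/2}\big)\Big)^t\triangleq e^{\ell s/2}e^{-c_0t}.
$$
By the union bound, $Z'$ fails to be uniquely lightest with probability at most
$$
\mathbb E\min\{1,Le^{-c_0t}\}\le\mathbb E[L^\tau]\,e^{-\tau c_0t}\le Ke^{-\tau c_0t}.
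$$
This proves the first statement.

For the second, let $J\sim\mathrm{Bin}(N,p')$. Each value of $J$ has probability $O(N^{-1/2})$, so summing over $t$ gives
$$
P_e\le\mathbb P(J>w)+O(N^{-1/2}). \tag{13}
$$
For any code with $q^k$ words, the decoding regions have average size $q^{N-k}$. The largest noise probability of a set is a concave function of its size and is attained by the lightest vectors. Hence, every such code has error probability at least $\mathbb P(J>w+1)$. This differs from $\mathbb P(J>w)$ by $O(N^{-1/2})$. ∎

### D. Proof of Lemma 2

*(i)* Write $\nu=\pi*\mu=(1-\rho)\mu+\rho/q$ and $v=\sqrt{q\nu/\rho}$. Let $\langle\cdot\rangle$ denote the average over $\mathbb F_q$, so that $\langle v^2\rangle=1/\rho$. We have $\pi(z)^2\ge(1-\rho)^2\mathbf 1_{z=0}+\rho^2/q^2$ and $\sum_y1/\nu(y)\ge q^2$. Therefore,
$$
\begin{aligned}
1-a&=\sum_{y,u}\frac{\pi(y-u)^2\mu(u)^2}{\nu(y)}\ge(1-\rho)^2\sum_y\frac{\mu(y)^2}{\nu(y)}+\rho^2\|\mu\|^2\\
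&=1-2\rho+\rho\langle v^{-2}\rangle+\rho\,\omega^3\langle(v^2-1)^2\rangle .
\end{aligned}
$$
Put $\xi=\langle v\rangle-1$. Then $1-b=\rho\langle v\rangle^2=\rho(2\langle v\rangle-1)+\rho\xi^2$. Adding the two expressions and using $v^{-2}+2v-3=(v-1)^2(2v+1)/v^2$ gives
$$
1-a-b\ge\rho\Big\langle(v-1)^2\Big(\frac2v+\omega^3(v+1)^2\Big)\Big\rangle+\rho\xi^2 .
$$
The inner factor is at least $\beta$, because
$$
\frac2v\ge4\omega-2\omega^2v,\qquad\omega^3(v+1)^2\ge2\omega^2(v+1)-\omega .
$$
Since $\rho\langle(v-1)^2\rangle=1-\rho-2\rho\xi$, we conclude that
$$
1-a-b\ge(1-\rho)\beta-2\rho\beta\xi+\rho\xi^2\ge(1-\rho)\beta-\rho\beta^2 .
$$
Thus, (2) holds with $\kappa=1$.

*(ii)* Let $s=\mu(0)-\mu(1)$ and $u=1-2p$. Direct computation gives
$$
a=2p(1-p)\frac{1-s^2}{1-u^2s^2},\qquad1-2b=\sqrt{1-u^2s^2}.
$$
Eliminating $s$ shows that $a=\Psi(b)$, where $\Psi(\delta^\perp)$ is the right side of the inequality in (ii). The function $\Psi$ is concave and decreasing on $[0,\frac12)$. With $\kappa=-\Psi'(\delta^\perp)$, we get
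$$
a+\kappa b\le\Psi(\delta^\perp)+\kappa\delta^\perp<\delta+\kappa\delta^\perp .
$$

*(iii)* Keep $s$ as above, and let $D=\Lambda(0)-\Lambda(1)$. Jensen's inequality gives $a\le(1-s^2)/2$. Convexity in $s^2$ and the bound $h(x)\le2\sqrt{x(1-x)}$ give
$$
b=\tfrac12\mathbb E\big[1-\sqrt{1-s^2D^2}\big]\le\tfrac{s^2}2\,\mathbb E\big[1-\sqrt{1-D^2}\big]\le\tfrac{s^2}2C .
$$
Hence, $a+b/C\le\frac12$. ∎

## IV. General Symmetric Channels

For a general channel, the likelihood ratios may be unbounded, so the tilting argument is not available. We replace it with a cutoff that depends only weakly on each coordinate.

### A. Proof of Theorem 3

Let $n=\lfloor N^{1/4}\rfloor$. The standard converse [3] gives
$$
P_e\ge\mathbb P\Big(\sum_i\imath_i\le k-n\Big)-q^{-n}.
$$
The central limit theorem then gives the required lower bound. It remains to prove the upper bound. All $o(1)$ terms below are uniform in $i$.

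*Step 1: Removing influential coordinates.* This step is a variant of the pinning argument in [18]. Let $P^T$ be the posterior vector on $\mathcal C$ given the outputs outside a set $T$. Orthogonality of conditional expectations gives
$$
\mathbb E\|P^T-P^{T\cup\{i\}}\|^2=\mathbb E\|P^T\|^2-\mathbb E\|P^{T\cup\{i\}}\|^2 .
$$
Start with $T=\emptyset$, and add a coordinate whenever this difference exceeds $1/n$. Since $\|P^\emptyset\|\le1$, the process stops with $|T|\le n$.

Puncture the code on $T$. For large $N$, this preserves $k$, lowers $d$ by at most $n$, and does not lower $d^\perp$ or $P_e$. It changes (1) by $o(1)$. After decreasing $\delta$ slightly, we may therefore assume that
$$
\mathbb E\|P-P_i\|^2\le1/n\quad\text{for all }i, \tag{14}
$$
where $P$ is the posterior given all outputs and $P_i$ is the posterior given all but the $i$-th.

*Step 2: The largest posterior probability is near $0$ or $1$.* Bayes' rule reads
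$$
P(x)=P_i(x)\frac{\Lambda_i(Y_i-x_i)}{\nu_i(Y_i)}.
$$
Conditionally on the other outputs, the mean of $\|P-P_i\|^2$ is therefore
$$
\sum_xP_i(x)^2\,\mathbb E\sum_y\frac{(\Lambda_i(y-x_i)-\nu_i(y))^2}{\nu_i(y)}\ \ge\ \sigma\sum_xP_i(x)^2\big(1-\mu_i(x_i)\big)^2 .
$$
Here, terms with $\nu_i(y)=0$ vanish, and the inequality uses $\nu_i\le1$ and the full-rank assumption.

Define $G_i=\sum_x[P_i(x)P_i(X_i\ne x_i)]^2$, and let $G_i'$ be the same expression with $P$ in place of $P_i$. By (14), $\mathbb EG_i\le1/(\sigma n)$. Since $P\le P_i/\nu_i(Y_i)$, we have $G_i'\le\min\{1,G_i/\nu_i(Y_i)^4\}$. Also, $\mathbb P(\nu_i(Y_i)<\eta)\le q\eta$. Taking $\eta=n^{-1/5}$ shows that $\mathbb EG_i'=o(1)$.

For a most likely codeword $x$, the average over $i$ of $P(X_i\ne x_i)$ is at least $\delta(1-m)$. By Jensen's inequality, the average of $G_i'$ is at least $\delta^2m^2(1-m)^2$. Therefore,
$$
\mathbb E[m(1-m)]=o(1). \tag{15}
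$$

*Step 3: The cutoff.* Let $B=\log_q(q^NP_Y(Y))$. Let $\varphi$ equal $0$ on $(-\infty,n]$, equal $1$ on $[2n,\infty)$, and be linear in between. Define
$$
\chi\triangleq(1-m)\varphi(B),\qquad\chi_i\triangleq(1-m_i)\varphi(B_i),
$$
where $m_i=\max_xP_i(x)$ and $B_i=\log_q(q^{N-1}P_Y(Y_{\sim i}))$.

We have $B-B_i=1+\log_q\nu_i(Y_i)$, so $\mathbb E|B-B_i|\le2$. Moreover, $|m-m_i|\le\|P-P_i\|$. Hence,
$$
\mathbb E|\chi-\chi_i|\le n^{-1/2}+2/n=o(1). \tag{16}
$$
Multiplying (4) by $\chi$ and using (6), (15), and (16), we obtain
$$
\frac1N\sum_i\mathbb E[\chi_i\,a(\mu_i)]\ge\delta\,\mathbb E\chi-o(1). \tag{17}
$$

Next, fix $\Lambda_1,\dots,\Lambda_N$, and put $f=\sqrt{P_Y\chi}$ and $f_i=\sqrt{P_Y\chi_i}$. Both are set to zero where $P_Y=0$. By linearity of the code, $f$ is constant on cosets. Its support has at most $q^{N-n}$ points, so the Cauchy–Schwarz inequality gives $q^{-N}(\sum_yf(y))^2\le q^{-n}$.

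Both functions have norm at most $1$. Thus,
$$
|\mathcal D_i(f)-\mathcal D_i(f_i)|\le2\|f-f_i\|,\qquad\mathbb E\|f-f_i\|^2\le\mathbb E|\chi-\chi_i|=o(1).
$$
Applying (5) to $f$ and (6) to $f_i$ gives
$$
\frac1N\sum_i\mathbb E[\chi_i\,b(\mu_i)]\ge\delta^\perp\,\mathbb E\chi-o(1). \tag{18}
$$

*Step 4: Conclusion.* Add $\kappa$ times (18) to (17). The left side is at most $\Gamma\,\mathbb E\chi+o(1)$, so (2) forces $\mathbb E\chi=o(1)$. Keeping only the transmitted codeword in the sum defining $P_Y(Y)$ shows that $B\ge\sum_i\imath_i-k$. Therefore,
$$
P_e\le\mathbb E\chi+\mathbb P(B<2n)\le\mathbb P\Big(\sum_i\imath_i<k+2n\Big)+o(1).
$$
The central limit theorem completes the proof. ∎

### B. From the BSC to All BMS Channels

Şaşoğlu showed that good performance on the BSC transfers to other BMS channels of the same capacity [19]. We need a quantitative form of this comparison.

**Lemma 11.** Every binary code sequence satisfying the hypotheses of Theorem 4 satisfies (3), with one constant $K$, on all BMS channels with $C>k/N$.

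*Proof:* Choose $p_N<\frac12$ with $1-h(p_N)=k/N$. Then $w\ge\lfloor Np_N\rfloor$, so (13) gives $P_e\le\frac12+o(1)$ on BSC($p_N$). On this channel, let $A=-\log_2P(X)$, where $P$ is the posterior. Then
$$
\mathbb E\,2^{-A}=\mathbb E\|P\|^2\ge(\mathbb Em)^2\ge\tfrac14-o(1),
$$
so $\mathbb P(A\le4)\ge\frac18$ for large $N$. The variable $A$ is a function of the noise bits with bounded differences, so its variance is $O(N)$. Chebyshev's inequality now gives $H(X|Y)=\mathbb EA=O(\sqrt N)$.

The same entropy bound holds for every BMS channel of capacity $k/N$. To see this, replace the channels one coordinate at a time. Given the other outputs, coordinate $i$ contributes mutual information $\mathbb EH(\Lambda_i*\mu_i)-\mathbb EH(\Lambda_i)$. By Mrs. Gerber's lemma [20], $H(\Lambda*\mu)$ is a convex function of $H(\Lambda)$ for binary laws. Thus, the BSC minimizes this contribution among channels of equal capacity.

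Now let $W$ have capacity $C>k/N$. Erase each of its outputs independently with probability $\epsilon$, and let $\mathcal H(\epsilon)$ be the resulting conditional entropy of $X$. At $\epsilon_0=1-k/(NC)$, the capacity is $k/N$, so $\mathcal H(\epsilon_0)=O(\sqrt N)$.

Let $I(\mu)$ be the mutual information of $W$ with input law $\mu$. Concavity gives $I(\mu)\ge2C\mu(0)\mu(1)\ge C\,a(\mu)$, where $a$ refers to the erased channel. By (6) and (4),
$$
\mathcal H'(\epsilon)=\sum_i\mathbb E\,I(\mu_i)\ge C\sum_i\mathbb E\Delta_i\ge C\delta N\,P_e(W).
$$
The last step also uses the fact that erasures cannot reduce the error probability. Integrating over $[0,\epsilon_0]$ proves (3). ∎

## V. Conclusion

When the minimum distance and dual distance of a linear code satisfy (2), they determine its maximum-likelihood performance to second order on symmetric channels with full rank and positive dispersion. On the $q$-ary symmetric channel at capacity, they determine the decoding transition to within a bounded number of errors. This provides a counterpart, for fixed alphabets and noisy channels, of the MDS property used in [1].

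Two questions remain open. Does Corollary 5 hold at all rates, and in particular for self-dual codes on the GV bound? Can the AG codes of Corollary 6 be decoded near the Hamming radius in polynomial time?

## Appendix: The Criterion at the Gilbert–Varshamov Bound

Let $p=h^{-1}(1-R)$ and $u=1-2p$. Since $1-h(1/6)>\frac13$, it suffices to consider $0<u\le\frac23$. With $\delta=p$, the inequality in Lemma 2(ii) rearranges to
$$
4\delta^\perp(1-\delta^\perp)>\frac{u^3}{1+u-u^2}.
$$
Define $x=x(u)\in(0,\frac12)$ by $4x(1-x)=u^3/(1+u-u^2)$, and let $h_e$ denote binary entropy in nats. Since $h(\delta^\perp)=R$, we must show that $g_1(u)<g_2(u)$, where
$$
g_1(u)\triangleq\frac{h_e(x(u))}{u^2},\qquad
g_2(u)\triangleq\frac{R\ln2}{u^2}=\sum_{j\ge1}\frac{u^{2j-2}}{2j(2j-1)} .
$$

The series shows that $g_2$ is increasing. For $g_1$, first note that
$$
\frac{d\ln x}{d\ln u}=\frac{1-x}{1-2x}\Big(3-\frac{u(1-2u)}{1+u-u^2}\Big)\ge\frac{23}8 .
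$$
Thus, $x\le x(2/3)<0.065$. Using $-\ln(1-x)\le x/(1-x)$, we also have
$$
\frac{d\ln h_e(x)}{d\ln x}=1+\frac{\ln(1-x)}{h_e(x)}\ge1-\frac1{(1-x)(1-\ln x)}>0.71 .
$$
The product of these two derivatives exceeds $2$, so $g_1$ is increasing as well. It therefore suffices to compare endpoint values on four intervals.

| interval | $g_1$ at the right end | $g_2$ at the left end |
|---|---|---|
| $(0,\,0.5]$ | $<0.478$ | $0.5$ |
| $[0.5,\,0.6]$ | $<0.516$ | $>0.523$ |
| $[0.6,\,0.64]$ | $<0.531$ | $>0.535$ |
| $[0.64,\,2/3]$ | $<0.5401$ | $>0.5413$ |

This proves that $g_1<g_2$ on $(0,\frac23]$. ∎
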